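# Sharp Bounds on the Learning Loss of Stochastic Estimator Automata When Two Actions Are Nearly Tied

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic estimator automaton $SE_{RI}$ perturbs each estimate by noise whose width is inversely proportional to the number $G$ of selections of that action. We determine how far parameter tuning can reduce its loss, that is, the avoidable penalties it incurs before converging. The environments have two leading actions whose reward probabilities differ by $\omega$, and a fixed nonempty set of inferior actions with positive reward probabilities. The parameters must work whichever leader is better. For small error probability $\delta$, the least attainable loss is of order $\omega^{-3/2}\ln(1/\delta)$. Without perturbation the exponent is $2$. With a perturbation of constant width it is $1$, which no scheme can improve. Over these environments, the corresponding minimax regrets in $T$ iterations are of orders $T^{3/5}$, $T^{2/3}$ and $T^{1/2}$. For two actions and width proportional to $G^{-\beta}$, $0\le\beta\le1$, accuracy at gap $\omega$ forces a median convergence time of order at least $\omega^{-(1+2\beta)/(1+\beta)}\ln(1/\delta)$ in every environment, and this is sharp. Constants depend on the fixed reward probabilities and the noise law.**

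***Index Terms*—Absorbing learning automata, discretized pursuit, lower bounds, regret, stochastic estimator.**

## I. Introduction

LEARNING by trial is paid for in penalties. A learning automaton [1] repeatedly selects one of $r$ actions, receives a reward or a penalty, and revises its action probabilities until one action holds all the probability. Estimator automata [2] steer this revision by estimates of the reward probabilities. The discretized pursuit automaton $DP_{RI}$ [3] moves a fixed amount of probability toward the action with the best estimate.

Papadimitriou, Sklira and Pomportsis [4] obtained the $SE_{RI}$ automaton from $DP_{RI}$ by adding noise, uniform on $(-\gamma/G,\gamma/G)$, to the estimate of an action selected $G$ times. In their simulations this saved 58% to 74% of the iterations. The scheme became a standard benchmark, and stochastic estimators appear in later designs [5], [6].

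The theory of these automata mainly concerns $\epsilon$-optimality. Martin and Tilak [7] found a gap in the usual proofs, including that of [4]. For unperturbed discretized pursuit, a corrected proof is given in [8] and a finite-time analysis in [9]. We know of no published answer to two questions about the stochastic estimator.

a) How large must the resolution $n$ and the perturbation parameter $\gamma$ be for a given accuracy?

b) What does this accuracy cost, and is $1/G$ the right rate at which to shrink the noise?

In this paper, both questions are answered for environments with two leading actions at distance $\omega$ and at least one fixed inferior action, all with positive reward probabilities. The first three benchmarks of [4] have this form. For small $\delta$, with parameters that must work for either order of the leaders, the exact orders are as follows.

| Scheme | Noise width | Least loss at error $\delta$ | Minimax regret |
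|---|---|---|---|
| $DP_{RI}$ | $0$ | $\omega^{-2}\ln(1/\delta)$ | $T^{2/3}$ |
| $SE_{RI}$ | $\gamma/G$ | $\omega^{-3/2}\ln(1/\delta)$ | $T^{3/5}$ |
| Constant width | $\gamma$ | $\omega^{-1}\ln(1/\delta)$ | $T^{1/2}$ |

The main result is the middle row. Its lower bound covers every resolution, perturbation parameter and initial sample size. In the exponent of $\omega$, the stochastic estimator closes exactly half of the distance from $DP_{RI}$ to the optimum. The other half is gained by not shrinking the noise.

The outer rates are familiar from bandit theory. Garivier, Kaufmann and Lattimore [10] compare fixed-length exploration with sequential exploration before commitment. Degenne *et al.* [11] study the loss incurred while identifying the best action, and Yang, Tan and Jin [12] determine its optimal asymptotic value for unrestricted procedures. Kim and Tewari [13] analyze noise of width $G^{-1/2}$ in a nonabsorbing rule that selects the perturbed leader directly. These results do not yield the middle row, which comes from the interaction between the noise and the probability updates. Our proofs borrow the change-of-measure idea of [14] and the squared-distance potential of [15].

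Section II defines the automata and the performance measures. The lower bounds are proved in Section III and matched in Section IV. Section V relates them to the simulations of [4], and Section VI concludes.

## II. The $SE(\beta)$ Learning Automata

Let the actions be $a_1,\ldots,a_r$. Let $G_i$ be the number of selections of $a_i$ so far, and $d_i'$ the fraction of them that were rewarded. Fix an even density $f$, vanishing outside $[-1,1]$, with $0<f_0\le f\le f_1$ on that interval. For $0\le\beta\le1$, the stochastic estimate of $a_i$ is

$$u_i=d_i'+w(G_i)Z_i,\qquad w(s)=\gamma s^{-\beta},$$

where the $Z_i$ are fresh independent draws from $f$.

A *setting* consists of integers $m,n\ge1$ and a real $\gamma\ge0$. Put $N=rn$, and write the action probabilities as $p_i=X_i/N$. The automaton $SE(\beta)$ operates as follows.

STEP 0: Select every action $m$ times, and set every $X_i=n$.

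STEP 1: Select $a_i$ with probability $X_i/N$, and update $G_i$ and $d_i'$.

STEP 2: If the response is a penalty, return to Step 1.

STEP 3: Draw $u_1,\ldots,u_r$. The action with the largest value *wins*, with ties broken uniformly.

STEP 4: Every other action with $X_i>0$ passes one unit to the winner.

STEP 5: If the winner holds all $N$ units, converge to it. Otherwise return to Step 1.

With uniform $f$, $SE(1)$ is $SE_{RI}$, and $SE(0)$ is the constant-width scheme. The choice $\gamma=0$ gives $DP_{RI}$. An execution of Step 1 is an *iteration*, and a rewarded iteration is an *update*. Let $\tau\le\infty$ be the iteration of convergence. Always $\tau\ge n$.

Fix $d\in(0,1)$ and $d_3,\ldots,d_r\in(0,d)$. The environment $\mathcal E(x)$ has reward probabilities

$$(d+x,\ d,\ d_3,\ldots,d_r),\qquad 0<|x|\le x_0:=\tfrac12\min\{d,1-d\}.$$

We call $a_1,a_2$ the *leaders* and the other actions *inferior*. Put $h=\min_{i\ge3}(d-d_i)$, with $h=1$ if $r=2$. Every reward probability is at least $d_*=\min\{d/2,d_3,\ldots,d_r\}$.

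Throughout, $0<\omega\le x_0$. Positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $r,d,d_3,\ldots,d_r,f_0,f_1$.

The *loss* after $t$ iterations, including Step 0, is

$$L(t)=\sum_i\bigl(\max_j d_j-d_i\bigr)G_i(t).$$

A *procedure* is any rule that selects actions, stops at a stopping time $\tau'$, and declares an action. Its error $\operatorname{err}(\omega)$ is the larger of its probabilities of failing to declare the optimal action in $\mathcal E(\omega)$ and in $\mathcal E(-\omega)$. A *stopped run* is a procedure that follows the automaton, has $\tau'\le\tau$, and uses any declaration rule. This includes Step 5 itself and the threshold rule $\max_i p_i\ge0.999$ used in the simulations of [4].

Two quantities describe a scheme under its best tuning.

- $B^*(\omega,\delta)$ is the infimum of those $B$ for which some setting, in each of $\mathcal E(\pm\omega)$, converges to the optimal action with $L(\tau)\le B$ with probability at least $1-\delta$.
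- $R^*(T)$ is the infimum over settings of $\sup_x\mathrm E\,L(T)$. After convergence, the automaton keeps selecting its final action.

The exponent $3/2$ has an informal explanation. When both leaders have about $t$ samples, the better one gains about $\omega t/\gamma$ units per update. Their contest therefore lasts about $\sqrt{n\gamma/\omega}$ iterations. Accuracy requires $\omega^{-2}$ iterations, so $n\gamma$ must be of order $\omega^{-3}$. Meanwhile, the inferior actions are selected about $n+\gamma$ times.

The proof must deal with a complication. An inferior action of probability zero can still win and return. Such actions can delay convergence, and can bias the contest toward the less sampled leader.

## III. Proof of the Lower Bounds

We regard the responses of each action as a table of independent entries, read in order. If $S_j$ is a martingale starting at zero whose increments each lie, conditionally, in an interval of length one, then

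$$\Pr[S_j\ge yj+z\text{ for some }j]\le e^{-8yz},\qquad y,z>0. \tag{1}$$

This is the maximal inequality for the supermartingale $\exp(8yS_j-8y^2j)$; see [16]. In particular,

$$\Pr[\,|S_j|\ge\eta j\text{ for some }j\ge s\,]\le2e^{-2\eta^2s}. \tag{2}$$

Three counting rules apply to any interval of iterations between two stopping times. Here $X_i$ is evaluated at the start of each iteration.

- (C1) The expected number of selections of $a_i$ is $\mathrm E\sum X_i/N$.
- (C2) Restricting a sum of nonnegative predictable terms to the updates retains at least a fraction $d_*$ of its expectation.
- (C3) If $S$ counts the inferior selections, the expected number of inferior wins is at most $1+N\,\mathrm ES$.

Rule (C3) follows from (C1), because a winner begins the next iteration with at least one unit. Sums over unbounded intervals are justified by truncation and monotone convergence.

At an update, let $q_i$ be the probability that $a_i$ wins, given everything before Step 3. Let $k$ be the number of positive $X_i$, so that $2\le k\le r$. *Drift* means expected change under the same conditioning.

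*Lemma 1:* The drift of $X_i$ is $kq_i-\mathbf 1[X_i>0]$. If $y$ is a nonnegative vector with $\sum_i y_i=N$, the drift of $\|X-y\|^2$ is at most

$$2k\sum_i(X_i-y_i)q_i+r^2. \tag{3}$$

*Proof:* The change in $X_i$ is $k\mathbf 1[a_i\text{ wins}]-\mathbf 1[X_i>0]$, and the squared length of the change in $X$ is at most $r^2$. Expand the square and use
$$\sum_i(X_i-y_i)\mathbf 1[X_i>0]=N-\sum_{i:X_i>0}y_i\ge0.$$
Q.E.D.

*Lemma 2:* Let $D=d_i'-d_j'$, and let $\bar w$ be the larger of the two widths. Then $\Pr[u_i\text{ beats }u_j]-\frac12$ has the sign of $D$. For $D\ne0$, its magnitude lies between

$$\tfrac12f_0\min\{1,|D|/\bar w\}\quad\text{and}\quad\min\{\tfrac12,\ f_1|D|/\bar w\}.$$

*Proof:* The case $\bar w=0$ is immediate. Otherwise the difference $\xi$ of the two perturbations is symmetric, and the magnitude equals $\frac12\Pr[|\xi|<|D|]$. Condition on the narrower perturbation. The density of $\xi$ is at most $f_1/\bar w$. On $[-\bar w,\bar w]$ it is at least $f_0/(2\bar w)$, since one sign of the narrower perturbation keeps the argument within the support of the wider one. Q.E.D.

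*Lemma 3:* Let $Q$ be a law under which the entries of the table of $a_1$ are independent with means in $[d-\omega,d+\omega]$, while the other tables are unchanged. Any procedure with $Q[G_1(\tau')\le M]\ge\pi$ satisfies

$$\operatorname{err}(\omega)\ge\tfrac14\pi^2e^{-C\omega^2M}.$$

*Proof:* Split the event $\{G_1(\tau')\le M\}$ according to whether $a_1$ is declared. One part, $A$, has $Q(A)\ge\pi/2$. It is a failure event in one of $\mathcal E(\pm\omega)$, whose law we call $P$.

The event $A$ depends on the table of $a_1$ only through its first $\lfloor M\rfloor$ entries. The likelihood ratio of each entry has second moment at most $1+C\omega^2$ under $P$. The Cauchy–Schwarz inequality gives $Q(A)^2\le P(A)e^{C\omega^2M}$. Q.E.D.

The loss bound rests on two theorems. The first shows that accuracy requires large parameters. The second shows that large parameters force selections of inferior actions.

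*Theorem 1:* Let $r\ge2$, $\beta=1$ and $\Lambda=m+n+\gamma$. Every stopped run satisfies

$$\operatorname{err}(\omega)\ge c\exp\left\{-C\left(\Lambda\omega^2+\sqrt{\gamma\Lambda}\,\omega^{3/2}\right)\right\}. \tag{4}$$

*Proof:* We construct a law $Q$ under which, with probability bounded away from zero, $a_1$ is selected few times. No bound on the convergence time is required.

*1) The auxiliary law.* Put $\alpha=2^{-10}/r$. Choose a constant $\theta_0\in(0,1)$ with

$$3\sqrt{\theta_0}<h/4,\qquad 12rf_1\sqrt{\theta_0}/h\le\alpha/2,$$

and put $\theta=\min\{\omega,\theta_0\}$. Let $K\ge1$ be a large constant, to be fixed last. Until then, $c$ and $C$ do not depend on $K$. Define

$$M=\left\lceil K\left(\theta^{-2}+\Lambda+\sqrt{\gamma\Lambda/\theta}\right)\right\rceil .$$

Then $M>m$ and $\gamma/M\le\sqrt\theta/K$. Under $Q$, the first $M$ responses of $a_1$ have mean $d$, and the later ones have mean $d-\theta$.

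Let $A_0$ be the event that, for both leaders and all $s\ge M$, the average of the first $s$ responses is within $\theta/8$ of its expectation. By (2), $Q(A_0^c)\le4e^{-K/32}$. On $A_0$, whenever $G_1\ge2M$ and $G_2\ge M$,

$$d_2'-d_1'\ge\theta/4,\qquad |d_1'-d|\le2\theta,\qquad |d_2'-d|\le2\theta. \tag{5}$$

In that case $u_1$ and $u_2$ lie within $2\theta+\gamma/M\le3\sqrt\theta$ of $d$.

*2) The inferior actions.* For $i\ge3$, let $V_i(s)$ be $ds$ minus the sum of the first $s$ responses of $a_i$. This random walk has drift at least $h$. For $\gamma>0$,

$$\Pr[u_i>d]=\Pr[Z_i>V_i(G_i)/\gamma].$$

Choose $z_0\in(0,1)$ with $\Pr[Z_i>z_0]=\alpha$. Call $a_i$ *quiet* when $V_i(G_i)\ge z_0\gamma$.

Let $A_1$ be the event that, for every $i\ge3$, both of the following hold:

- $V_i(s)\ge hs/2$ for all $s\ge0$;
- after first reaching or exceeding $z_0\gamma$, the walk $V_i$ never falls below that level.

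The first condition has some probability $\pi_i>0$, because $V_i(s)-hs/2$ has positive drift. Both conditions hold if the first holds up to the passage time and also holds for the walk restarted there. By the strong Markov property,

$$Q(A_1)\ge\pi_0:=\prod_{i\ge3}\pi_i^2>0,$$

uniformly in $\gamma$.

Let $\sigma_0$ be the first iteration after which $G_1\ge2M$ and $G_2\ge M$. Let $\sigma_2$ be the first later iteration at which the automaton converges or the entries read so far violate a condition of $A_0\cap A_1$. Let $J$ count the selections of $a_1$ in $(\sigma_0,\sigma_2]$. This interval is empty unless $\sigma_0<\tau$. We will prove

$$\mathrm E_QJ\le CM/K. \tag{6}$$

Call an iteration of the interval *regular* if no violation has been seen after its response. Only the last iteration can be irregular, and regularity is known before Step 3.

*3) Winning probabilities.* Consider a regular update. For $i\ge3$ we have $d_i'\le d-h/2$. On $[d-h/4,\infty)$, the distribution function of $u_i$ is at least $1/2$ and is $(4f_1/h)$-Lipschitz. Indeed, it equals one there if the width is at most $h/4$, and otherwise its density is at most $4f_1/h$.

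Let $F$ be the product of these distribution functions. On the same half-line, $F\ge2^{-r}$ and $F$ is $(4rf_1/h)$-Lipschitz. By (5) and Lemma 2,

$$\begin{aligned}
q_2-q_1&\ge F(d_2'-\gamma/M)\Pr[u_2>u_1]-F(d_2'+\gamma/M)\Pr[u_1>u_2]\\
&\ge c\min\{1,\theta M/\gamma\}-C\gamma/M .
\end{aligned}$$

Our choice of $M$ gives $\gamma/M\le K^{-1}\min\{1,\theta M/\gamma\}$. Hence, for large $K$,

$$q_2-q_1\ge\lambda:=c\min\{1,\theta M/\gamma\},\qquad \Lambda/\lambda\le CM/K. \tag{7}$$

The total winning probability of the inferior actions is $q_0=1-\mathrm EF(\max\{u_1,u_2\})$. By the choice of $\theta_0$, it is within $\alpha/2$ of $1-F(d)$. Consequently,

$$q_0\ge\alpha/2\ \text{ if some inferior action is not quiet},\qquad q_0\le2^{-9}\ \text{ if all are quiet}. \tag{8}$$

Once $G_i\ge4\gamma/h$, the inferior action $a_i$ cannot win a regular update. It then loses all its units within $N$ updates. By (C2), the number $S$ of inferior selections in $(\sigma_0,\sigma_2]$ satisfies

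$$\mathrm E_QS\le C\Lambda. \tag{9}$$

Let $\sigma_1$ be the earlier of $\sigma_2$ and the first iteration beyond $\sigma_0$ after whose response all inferior actions are quiet.

*4) The phase $(\sigma_0,\sigma_1]$.* The first case of (8) applies at every update except possibly the last. By (C2), (C3) and (9), the expected length of this phase is at most $CN\Lambda$.

Put $Y=\sum_{i\ge3}X_i$. Apply (3) with all the mass of $y$ on $a_2$. At a regular update,

$$\sum_i(X_i-y_i)q_i=\sum_iX_i(q_i-q_2)\le-\lambda X_1+Y.$$

The drift of $\|X-y\|^2$ is therefore at most $-4\lambda X_1+2rY+r^2$. An irregular update adds at most $CN$ to this bound. Since $0\le\|X-y\|^2\le2N^2$, summing over the phase and using (C1) and (C2) gives

$$\lambda\,\mathrm E_Q\sum X_1\le C\left(N^2+N\,\mathrm E_QS+N\Lambda\right)\le CN\Lambda.$$

By (C1), this phase contributes at most $C\Lambda/\lambda$ to $\mathrm E_QJ$.

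*5) The phase $(\sigma_1,\sigma_2]$.* We count only regular updates here. At each of them all inferior actions are quiet, so $q_0\le2^{-9}$ and $q_2\ge1/3$. By Lemma 1, the drift of $X_2-X_1$ is at least $\lambda-\mathbf 1[X_1=0]$. If $U$ counts the updates, and $U_0$ counts those made from a state with $X_1=0$, then

$$\lambda\,\mathrm E_QU\le2N+\mathrm E_QU_0. \tag{10}$$

An inferior win raises $Y$ by at most two. Any other win lowers a positive $Y$ by at least one. Thus $Y$ has drift at most $-1/2$ while positive, and the expected number of updates before it first vanishes is at most $2N$.

Now consider a later update counted by $U_0$. It starts with $Y>0$, since otherwise the automaton would have converged. Suppose the most recent state with $Y=0$ occurred $j$ updates earlier and had $X_1=v\ge1$. Then $j\ge v$, because $X_1$ falls by at most one per update. Also, $Y$ was positive after each of those $j$ updates, so more than $j/3$ of them were inferior wins. From a given starting state, this has probability at most

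$$2^j(2^{-9})^{j/3}=4^{-j}.$$

The expected number of updates made from the state $(X_1,Y)=(v,0)$ is at most $3^v$. Indeed, each visit is the last with probability at least $3^{-v}$, since $v$ consecutive wins of $a_2$ end the run. Therefore

$$\mathrm E_QU_0\le2N+\sum_{v\ge1}3^v\sum_{j\ge v}4^{-j}=2N+4.$$

By (10) and (C2), the expected length of this phase is at most $CN/\lambda$. Together with part 4 and (7), this proves (6).

*6) Symmetry.* Let $A_2$ be the event that $G_1$ does not reach $M$ before $G_2$ does. Until one of these counts reaches $M$, the law $Q$ is symmetric in the two leaders. The event $A_1$ involves only the other tables. Hence $Q(A_1\cap A_2)\ge\pi_0/2$.

On $A_0\cap A_1\cap A_2$, either $G_1$ never reaches $2M$, or $G_1(\sigma_0)=2M$ and every later selection of $a_1$ is counted by $J$. Thus $G_1(\tau)\le2M+J$. For a sufficiently large constant $K$, Markov's inequality gives

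$$Q[G_1(\tau)\le3M]\ge\pi_0/2-4e^{-K/32}-C/K\ge\pi_0/4.$$

Since $\tau'\le\tau$ and $\theta\asymp\omega$, Lemma 3 yields (4). Q.E.D.

*Theorem 2:* Let $r\ge3$, $\beta=1$ and $B\ge1$. Let $\sigma\ge0$ be the first time at which the automaton has converged or $\sum_{i\ge3}G_i>B$. There is a constant $K$ such that, if $\Lambda\ge KB$, then $\Pr[\sigma>KB]\le1/4$ in every $\mathcal E(x)$.

*Proof:* If $m>B$, then $\sigma=0$.

Suppose next that $n\ge34rB$. During the first $\lfloor n/2\rfloor$ iterations, $p_3\ge1/(2r)$. By (C1), $\mathrm E\min\{\sigma,\lfloor n/2\rfloor\}\le2r(B+1)\le4rB$. Hence $\Pr[\sigma\ge16rB]\le1/4$.

In the remaining case, $m\le B$, $N\le CB$ and $\gamma\ge(K-35r)B$. Since $2^{1-r}<1/r$ for $r\ge3$, we can fix $K_0$ such that

$$\left(\tfrac12+2f_1/K_0\right)^{r-1}<1/r.$$

Put $\sigma'=\min\{\sigma,\lceil K_1B\rceil\}$, with $K_1$ chosen below. If $K$ is large enough in terms of $K_0$ and $K_1$, all widths $w_i=w(G_i)$ are at least $K_0$ through iteration $\sigma'$. Then

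$$q_3\ge\Pr[u_3>1]\prod_{i\ne3}\Pr[u_i<0]\ge\left(\tfrac12-f_1/K_0\right)^r\ge c.$$

Rules (C2) and (C3) give the preliminary bound $\mathrm E\sigma'\le CNB$.

Call a leader $a_j$ *heavy* if $G_j\ge K_0(B+1)$ at the start of the iteration. In that case $w_j\le w_i/K_0$ for all $i\ge3$. If $a_{j'}$ is the other leader, independence and Lemma 2 give

$$q_j\le\Pr[u_j>u_{j'}]\prod_{i\ge3}\Pr[u_i<d_j'+w_j]
\le\left(\tfrac12+2f_1/K_0\right)^{r-1}\le\tfrac1r-c.$$

Let $Y'$ be the number of units held by actions that are not heavy. Such actions are selected at most $CB$ times through $\sigma'$, so $\mathrm E\sum Y'\le CNB$. For $y=(n,\ldots,n)$,

$$\sum_i(X_i-y_i)q_i=\sum_iX_i(q_i-1/r)\le-cN+2Y'.$$

Summing (3), and then using the preliminary bound and $N\le CB$, we obtain

$$N\,\mathrm E\sigma'\le C(N^2+NB+\mathrm E\sigma')\le C_1NB.$$

The constant $C_1$ does not depend on $K_1$. Take $K_1=4C_1$ and apply Markov's inequality. Q.E.D.

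The two theorems combine into a bound that involves no parameters.

*Theorem 3:* Let $r\ge3$. Suppose that a procedure has $\Pr[L(\tau')\le B]\ge1/2$ in both $\mathcal E(\omega)$ and $\mathcal E(-\omega)$. Then

$$\operatorname{err}(\omega)\ge c\exp(-CB\omega^\rho),$$

with $\rho=1$ for any procedure, $\rho=3/2$ for a stopped run of $SE(1)$, and $\rho=2$ for a stopped run of $DP_{RI}$.

*Proof:* In $\mathcal E(-\omega)$, a loss of at most $B$ implies $G_1\le B/\omega$. Lemma 3 gives the case $\rho=1$, which is the standard information bound.

For the automata, put $B'=\max\{1,B/h\}$. With probability at least $1/2$, the inferior actions are selected at most $B'$ times through $\tau'$. In particular, $m\le B'$. Let $K$ be the constant of Theorem 2.

If $\Lambda<KB'$, both claims follow from (4), whose second term vanishes when $\gamma=0$. Otherwise, Theorem 2 gives $\Pr[\tau'\le KB']\ge1/4$. On that event $G_1(\tau')\le(K+1)B'$, and Lemma 3 gives $\operatorname{err}(\omega)\ge c\exp(-CB\omega^2)$. This also implies both claims. Q.E.D.

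With two actions, the cost of accuracy appears as slow convergence in easy environments. Define

$$\rho_\beta=\frac{1+2\beta}{1+\beta}.$$

*Theorem 4:* Let $r=2$ and $0\le\beta\le1$. Suppose that a setting of $SE(\beta)$ has $\Pr[2m+\tau\le B]\ge1/2$ in some two-action environment, with arbitrary reward probabilities. Then

$$\operatorname{err}(\omega)\ge c\exp(-CB\omega^{\rho_\beta}).$$

*Proof:* The hypothesis gives $m,n\le B$. We first show that

$$n^2\le16B\qquad\text{or}\qquad nw(B)\le CB. \tag{11}$$

This is trivial if $\gamma=0$. Otherwise, stop the given run at $\sigma=\min\{\tau,\lfloor B\rfloor-2m\}$. Until then both widths are at least $w(B)$. At each update $X_1$ moves by $\pm1$, with drift of magnitude at most $C/w(B)$ by Lemma 2. Separating the drift from the martingale part gives

$$n/2\le\mathrm E|X_1(\sigma)-n|\le\sqrt B+CB/w(B),$$

which proves (11).

Now put $\theta=\omega$ and $M=\lceil K(\omega^{-2}+B\omega^{-1/(1+\beta)})\rceil$. Define $Q$, $A_0$, $A_2$, $\sigma_0$, $\sigma_2$ and $J$ as in Theorem 1. The event $A_1$ imposes no condition. By (5) and Lemma 2, at each regular update $X_2$ has drift at least $\lambda=c\min\{1,\omega/w(M)\}$, and so $X_2^2$ has drift at least one. Hence

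$$\mathrm E_QJ\le C\min\{N^2,N/\lambda\}.$$

In the first case of (11), this is at most $CB\le CM/K$. In the second case, $w(M)=w(B)(B/M)^\beta$ gives

$$N/\lambda\le C\left(B+\frac{B^{1+\beta}}{\omega M^\beta}\right)\le CM/K.$$

Part 6 of the proof of Theorem 1 now shows that $Q[G_1(\tau)\le3M]\ge1/4$ for large $K$. Since $\omega^2M\le C(1+B\omega^{\rho_\beta})$, Lemma 3 completes the proof. Q.E.D.

## IV. Proof of Sharpness

One analysis matches all the preceding lower bounds. Put $\kappa=h/(96r)$.

*Theorem 5:* Let $r\ge2$, $0\le\beta\le1$, $m\le n$ and $w(n)\le\kappa$. In $\mathcal E(x)$, put $\omega=|x|$, and let $M\ge n$ be the unique solution of

$$M=n\bigl(1+w(M)/\omega\bigr). \tag{12}$$

a) With probability at least $1-Ce^{-cn}$, the inferior actions are selected at most $Cn$ times, and the automaton does not converge to one of them.

b) With probability at least $1-Ce^{-c\omega^2M}$, it converges to the optimal action with $\tau\le CM$ and $L(\tau)\le Cn$.

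*Proof:* Relabel the leaders so that $a_1$ is optimal. We may assume that $n$ is large, since otherwise both claims hold by enlarging $C$. For b), this uses $\omega M\le2n$, which follows from (12).

Put $t_0=\lfloor n/2\rfloor$. By (2), outside an event of probability $Ce^{-cn}$, the following hold.

i) For $t_0\le t\le\tau$, each $G_i(t)$ is at least the sum of its first $t$ selection probabilities minus $t/(8r)$.

ii) For $t_0\le t\le\tau$, at least $d_*t/2$ of the first $t$ iterations are updates.

iii) Every estimate based on at least $t_0/(8r)$ responses has error less than $h/4$.

Through iteration $t_0$, every $X_i\ge n/2$. By i), all counts are then at least $t_0/(8r)$, and all widths are at most $24r\kappa=h/4$. By iii), $u_1$ exceeds every inferior stochastic estimate from then on. The inferior actions lose all their units within $N$ further updates. With ii), this proves a).

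For b), put $\ell=\omega^2M$ and $\mu=n/M$. Equation (12) gives

$$\mu\le\min\{1,\omega/w(M)\}\le2\mu,\qquad \ell\le2n,\qquad \ell\le4\mu n.$$

Let $\nu,\zeta\in(0,1)$ be small constants, chosen below in that order. We may assume $\nu\ell\ge1$. Outside a further event of probability $Ce^{-c\ell}$, two more statements hold.

iv) For both leaders and all $s\ge1$, the estimate based on $s$ responses has error at most $\frac\omega4\max\{1,(\nu M/s)^{2/3}\}$.

v) For $i=1,2$ and every $j$, the change in $X_i$ over the first $j$ updates after $t_0$ is at least the sum of its drifts minus $n/16+\zeta\mu j$.

For iv), apply (2) with $s=2^{-j}\nu M$ and $\eta=\frac\omega4 2^{2(j-1)/3}$, for $j=1,2,\ldots$. The failure probabilities are at most $2\exp(-c\nu\ell\,2^{j/3})$, and their sum has the required size. Statement v) follows from (1), with failure probability at most $2e^{-c\zeta\mu n}$.

Assume i)–v). After $t_0$ we have $q_1+q_2=1$. Since $k\ge2$, Lemma 1 shows that each leader has drift at least $k(q_i-\frac12)$.

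Put $t_1=\max\{t_0,\lceil8r\nu M\rceil\}$. We claim that $X_1,X_2\ge n/4$ through iteration $t_1$. Only the case $t_0<t_1$ needs proof. Then $t_1\le9r\nu M\le M$, provided that $\nu\le1/(9r)$.

Suppose that the claim holds before an iteration $t\in(t_0,t_1]$. By i), both leaders have counts between $t/(8r)$ and $2M$ after its response. Their widths are thus at least $w(M)/2$, and iv) gives

$$|d_1'-d_2'|\le\tfrac32\omega(9r\nu M/t)^{2/3}.$$

By Lemma 2, each leader has drift at least $-C\mu(9r\nu M/t)^{2/3}$. Summed over $t\le9r\nu M$, these bounds total at least $-C_2\nu n$, where $C_2$ does not depend on $\nu$. Choose $\nu$ with $(C_2+9r)\nu\le1/8$. By v),

$$X_i(t)\ge n/2-C_2\nu n-n/16-9r\nu n>n/4,$$

and the claim follows by induction.

After $t_1$, both leaders have at least $\nu M$ samples. Hence $d_1'-d_2'\ge\omega/2$, and both widths are at most $w(M)/\nu$. By Lemma 2, $X_1$ has drift at least $c_2\nu\mu$ for a constant $c_2\in(0,1)$. Choose $\zeta=c_2\nu/2$. Adding these drifts to the previous calculation shows that, after $j$ further updates,

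$$X_1\ge n/4+\zeta\mu j.$$

So $X_1$ never vanishes, and there are at most $N/(\zeta\mu)\le CM$ further updates. By ii), the automaton converges to $a_1$ within $CM$ iterations. Its loss is at most $Cn+C\omega M\le Cn$. Q.E.D.

For $\beta=1$, (12) gives $M\asymp n+\sqrt{n\gamma/\omega}$. Thus, for $m\le n$ and $\gamma\le\kappa n$, Theorems 1 and 5 determine the error exponent of $SE_{RI}$ up to constant factors:

$$ce^{-CI}\le\operatorname{err}(\omega)\le Ce^{-cI},\qquad I=n\omega^2+\sqrt{n\gamma\omega^3}. \tag{13}$$

We can now prove the results announced in Section I.

*Theorem 6:* There is a constant $\delta_0>0$ such that the following hold for $0<\omega\le x_0$, $0<\delta\le\delta_0$ and integers $T\ge1$.

a) Let $r\ge3$. With $\rho=2$ for $DP_{RI}$, $\rho=3/2$ for $SE(1)$, and $\rho=1$ for $SE(0)$,

$$B^*(\omega,\delta)\asymp\omega^{-\rho}\ln(1/\delta),\qquad R^*(T)\asymp T^{\rho/(1+\rho)}.$$

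The upper bound on $B^*$ is attained with $\tau\le C\omega^{-2}\ln(1/\delta)$ on the same event. No procedure improves on the orders for $SE(0)$.

b) Let $r=2$ and $0\le\beta\le1$. For every setting of $SE(\beta)$ with $\operatorname{err}(\omega)\le\delta$, the median of $2m+\tau$ is at least $c\omega^{-\rho_\beta}\ln(1/\delta)$ in every two-action environment. Some such setting attains this order in $\mathcal E(x_0)$.

*Proof:* For small $\delta_0$, the lower bound on $B^*$ follows from Theorem 3, and the lower bound in b) follows from Theorem 4.

For the upper bounds take $m=1$. For $SE(\beta)$, take $\gamma=\kappa n^\beta$. Then (12) gives $M\asymp n\omega^{-1/(1+\beta)}$. For $DP_{RI}$ it gives $M=n$. In all cases $\omega^2M\asymp n\omega^\rho$, where $\rho=\rho_\beta$ for $SE(\beta)$. Choose $n=\lceil C\omega^{-\rho}\ln(1/\delta)\rceil$. Theorem 5 in $\mathcal E(\pm\omega)$ gives the required accuracy, loss and convergence time. In $\mathcal E(x_0)$ the solution of (12) is at most $Cn$, which completes b).

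It remains to treat the regret. With the same choice of $\gamma$ and arbitrary $n$, the two parts of Theorem 5 give

$$\mathrm E\,L(T)\le Cn+CTe^{-cn}+CT|x|e^{-cn|x|^\rho}\le C\left(n+Tn^{-1/\rho}\right).$$

Take $n=\lceil T^{\rho/(1+\rho)}\rceil$.

Conversely, suppose that $\mathrm E\,L(T)\le R$ for all $x$. Stop at $\min\{\tau,T\}$, when all $T$ selections are determined. Declare $a_1$ if it accounts for more than half of them, and declare $a_2$ otherwise. A wrong declaration in $\mathcal E(\pm\omega)$ implies $L(T)\ge\omega T/2$. Also, the loss is at most $2R$ with probability at least $1/2$. Theorem 3 gives

$$\frac{2R}{\omega T}\ge c\exp(-CR\omega^\rho).$$

Taking $\omega=\min\{x_0,R^{-1/\rho}\}$ yields $R\ge cT^{\rho/(1+\rho)}$. With $\rho=1$ and stopping time $T$, the argument applies to any procedure. Q.E.D.

Since the family $\mathcal E(x)$ consists of stationary P-model environments, $SE_{RI}$ with $r\ge3$ has worst-case regret at least $cT^{3/5}$ over all such environments, even when tuned to $T$.

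## V. Comparison With Published Simulation Results

The benchmarks $E_1,E_2,E_3$ of [4] are $\mathcal E(0.15)$, $\mathcal E(0.10)$ and $\mathcal E(0.05)$, with $d=0.5$ and eight inferior actions. Table I evaluates the terms of (13) at the best parameters reported there. The reported accuracies of $SE_{RI}$ lie between $0.995$ and $0.997$.

TABLE I
TERMS OF THE ERROR EXPONENT AT THE PARAMETERS OF [4, TABLE II]

| | $\omega$ | $DP_{RI}$: $n$ | $DP_{RI}$: $n\omega^2$ | $SE_{RI}$: $(n,\gamma)$ | $SE_{RI}$: $n\omega^2$ | $SE_{RI}$: $\sqrt{n\gamma\omega^3}$ |
|---|---|---|---|---|---|---|
| $E_1$ | 0.15 | 298 | 6.7 | (16, 8) | 0.36 | 0.66 |
| $E_2$ | 0.10 | 653 | 6.5 | (32, 12) | 0.32 | 0.62 |
| $E_3$ | 0.05 | 2356 | 5.9 | (105, 25) | 0.26 | 0.57 |

Two observations can be made.

1) The product $n\gamma$ grows twentyfold while the terms of the exponent change little, as (13) would suggest at nearly constant accuracy. This is only an illustration. These settings lie outside our conservative range $\gamma\le\kappa n$, and three data points do not separate the two terms.

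2) All the reported settings have $\gamma\le n$. Under that restriction, Theorem 1 bounds the convergence time for every $r$. For small $\delta$, the requirement $\operatorname{err}(\omega)\le\delta$ forces $m+2n\ge c\omega^{-3/2}\ln(1/\delta)$. Since $\tau\ge n$, every run in every environment then makes at least this order of selections.

## VI. Conclusion

With two nearly tied leaders and fixed inferior actions, the best-tuned $SE_{RI}$ automaton incurs a loss of order $\omega^{-3/2}\ln(1/\delta)$ at small error probability $\delta$. Neither an earlier stopping rule nor another fixed noise density of the kind in Section II improves this order. Noise of constant width reduces it to the optimal $\omega^{-1}\ln(1/\delta)$, with the probability updates unchanged.

The upper bounds are proved only for this family of environments, and their dependence on $r$ and $h$ has not been optimized. It remains open whether $SE_{RI}$ attains regret $O(T^{3/5})$ when three or more actions may be nearly tied.
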